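\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Primal-dual distance bounds below the square root
for linear codes of dual distance three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $N(d,d^\perp)$ for the least length of a binary linear code with
minimum distance at least $d$ and dual distance at least $d^\perp$.
The Gilbert-Varshamov type bound of Matsumoto et al.\ gives
$N(d,3)\le 2d+O(\sqrt{d\log d})$, and partial spreads give
$2d+O(\sqrt d)$. In this paper, we prove that
$N(d,3)\le 2d+O(d^{5/13})$ for all $d$.
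The codes are assembled from quadrics over fields of different sizes,
and part of the construction is probabilistic.
The exponent cannot be lowered below $1/4$.
The result applies to the length of the codes needed in the
Kurosawa-Satoh design of Boolean functions satisfying the extended
propagation criterion of degree two.
\end{abstract}

\section{Introduction}

A linear code is usually judged by its length, its dimension and its
minimum distance. Matsumoto, Kurosawa, Itoh, Konno and Uyematsu
\cite{mkiku} proposed to leave the dimension free and to prescribe the
dual distance instead. This leads to the function $N(d,d^\perp)$, the
least length of a binary linear code whose minimum distance is at least
$d$ and whose dual distance is at least $d^\perp$.

Their motivation comes from cryptography. A Boolean function satisfies
the extended propagation criterion $EPC(\ell)$ of order $k$ if its
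derivative in every direction of weight $1,\ldots,\ell$ remains balanced
when any $k$ inputs are fixed. The design method of Kurosawa and Satoh
\cite{ks97} produces such a function in $2N(k+1,\ell+1)$ variables.

The paper \cite{mkiku} gives several lower bounds on $N(d,d^\perp)$,
an upper bound of Gilbert-Varshamov type, and exact values for small
parameters. It leaves a tight upper bound as an open problem.
Further small cases were studied by computer; see \cite{bj10}.

Since $N(d,2)=d$, the first nontrivial case is $d^\perp=3$, that is,
the case of projective codes. Here $N(d,3)\ge 2d-1$, and the simplex
codes give equality when $d$ is a power of two. The question is
therefore how large $N(d,3)-2d$ can be. The bound of \cite{mkiku} gives
$O(\sqrt{d\log d})$. The two-weight codes formed from partial spreads
\cite{ck86}, padded with arbitrary further columns, give $O(\sqrt d)$.
Much better codes exist for special $d$, for example the codes of Solomon
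and Stiffler \cite{ss65} and the two-weight codes from elliptic quadrics
and from Denniston's maximal arcs \cite{denniston,ck86}. However, we know
of no earlier bound $o(\sqrt d)$ that holds for all $d$.

The square root is a natural obstacle. The weights of a projective code
of length $n$ have mean $n/2$ and standard deviation $\sqrt n/2$.
To go below the square root, every nonzero weight must be at least the
mean minus a vanishing fraction of the standard deviation.

In this paper, we show that this can be achieved at every length, with a
power saving:
\[
N(d,3)\le 2d+O(d^{5/13})\quad\mbox{for all } d.
\]
The bound is asymptotic. The implied constant is absolute but large, and
we claim no improvement for small $d$. In the other direction,
$N(d,3)-2d$ has order at least $d^{1/4}$ on a set of $d$ of positive
lower density. This lower bound is essentially a special case of recent
results in spectral graph theory \cite{jmtz,yip}, and we include a short
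proof for comparison. We do not determine the best exponent.

Juxtaposing good codes according to the digits of the required length is
an old idea. The closest use of it that we know is by Landjev and Rousseva
\cite{lr19}, who added maximal arcs to bound the deviation from the
Griesmer bound in dimension three over fields of even order. Such sums
may repeat columns, which dual distance three forbids.
We make room for the pieces by taking the dimension to be about
$\frac{16}{13}\log_2 n$ instead of $\log_2 n$. In this dimension there is
a range of lengths for which no code is good enough to serve as a piece.
Our main idea is to cover this range with small quadrics placed in planes
that the large quadrics avoid, so that the words of weight zero on a small
piece are exceptionally heavy on the large ones. A second ingredient is a
moment bound that controls the intersection of a set with a random linear
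image of another.

The paper is arranged as follows. Section~\ref{sec:pre} restates the
problem in terms of character sums. Section~\ref{sec:up} proves the upper
bound. Section~\ref{sec:low} gives lower bounds and compares them with the
construction. Section~\ref{sec:con} concludes, and the Appendix proves the
moment bound.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

All codes are binary and linear. We write $V$ for an $m$-dimensional
space over $\F_2$ and put $v=|V|=2^m$. A character of $V$ is a
homomorphism $\chi:V\to\{\pm1\}$, and $1$ is the trivial character.
For $A\subset V$ let
\begin{gather*}
\widehat A(\chi)=\sum_{x\in A}\chi(x),\\
\lambda(A)=\max_{\chi\ne1}\widehat A(\chi),\qquad
\rho(A)=\max_{\chi\ne1}|\widehat A(\chi)|.
\end{gather*}
Both $\lambda$ and $\rho$ are invariant under linear isomorphisms.

For a power of two $q$, let $\Tr:\F_q\to\F_2$ be the trace and
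$\psi(z)=(-1)^{\Tr z}$. Every character of $\F_q^k$ has the form
$\psi\circ L$ for a unique $\F_q$-linear form $L$.
Implied constants are absolute unless stated otherwise.

\subsection{Codes of dual distance at least three}

A code has dual distance at least three if and only if the columns of a
generator matrix are nonzero and distinct. They then form a set
$A\subset V\setminus\{0\}$. The codewords correspond to the characters of
$V$, and the word corresponding to $\chi$ has weight
$(|A|-\widehat A(\chi))/2$. This gives the following standard description.

\begin{proposition}\label{pro:dict}
For $d\ge1$, $N(d,3)$ is the least cardinality of a set
$A\subset\F_2^m\setminus\{0\}$, with $m\ge1$ arbitrary, such that
$|A|-\lambda(A)\ge2d$.
\end{proposition}

Note that the condition forces $A$ to span $\F_2^m$. Note also that only
positive character sums matter. The sets below have negative character
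sums far larger in absolute value than $\sqrt{|A|}$.

\section{Upper Bound}\label{sec:up}

In this section, we first describe two families of sets with small
$\lambda$. We then give two ways of enlarging a set, and finally combine
them.

\subsection{Sets from quadrics}

\begin{definition}
Let $q$ be a power of two. For $c\in\F_q$ with $\Tr c=1$ and for
$u\in\F_q$, define subsets of $\F_q^4$ by
\begin{align*}
Q_c(x)&=x_1x_2+x_3^2+x_3x_0+cx_0^2,\\
E_c&=\{x : x_0\ne0,\ Q_c(x)=0\},\\
K_u&=\{x : x_2=u^2x_1+ux_0\},
\end{align*}
where $x=(x_0,x_1,x_2,x_3)$.
\end{definition}

\begin{lemma}\label{lem:quad}
The $q/2$ sets $E_c$ are pairwise disjoint and have $q(q-1)^2$ elements
each. Moreover:
\begin{enumerate}
\item $-q(q-1)\le\widehat{E_c}(\chi)\le2q$ for every $\chi\ne1$.
\item $E_c\cap K_u=\emptyset$ for all $c$ and $u$.
\item $\widehat{E_c}(\chi)=-q(q-1)$ if $\chi\ne1$ is trivial on some $K_u$.
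\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A vector with $x_0\ne0$ determines $c$, so the sets are disjoint.
Since $\Tr c=1$, the form $z^2+zx_0+cx_0^2$ vanishes only at $z=x_0=0$.
Hence $Q_c(1,x_1,x_2,x_3)=0$ has $q(q-1)$ solutions, and $E_c$ consists of
the nonzero vectors on $q(q-1)$ projective points. It also follows that
$Q_c$ is an elliptic form.

Let $\chi=\psi\circ L$ with $L\ne0$, and suppose that $j$ of these points
lie in the plane $L=0$. A point contributes $q-1$ to $\widehat{E_c}(\chi)$
if it lies in the plane, and $-1$ otherwise. Thus
\[
\widehat{E_c}(\chi)=qj-q(q-1).
\]
A plane of $PG(3,q)$ meets an elliptic quadric in $1$ or $q+1$ points
\cite{hirschfeld}. So $0\le j\le q+1$, which proves 1).

On $K_u$ we have $Q_c(x)=z^2+zx_0+cx_0^2$ with $z=ux_1+x_3$, and this is
nonzero when $x_0\neq0$. This proves 2). If $\chi$ is trivial on $K_u$,
then $K_u$ is the kernel of $L$. Hence $j=0$, which proves 3).
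\end{IEEEproof}

The second family consists of sections and projections of an elliptic
quadric. For $w=1$ it is essentially Denniston's construction
\cite{denniston}.

\begin{lemma}\label{lem:den}
Let $w\le r\le q$ be powers of two with $r\ge2$, and let $|V|=q^3w$.
There is a set $Y\subset V\setminus\{0\}$ with
\[
|Y|=(q^2-1)(r-1),\quad \lambda(Y)\le q+1,\quad \rho(Y)\le q^2-1.
\]
\end{lemma}

\begin{IEEEproof}
Let $U$ be an additive subgroup of $\F_q$ of order $r$, and let
$\phi:U\to W$ be a homomorphism onto a group of order $w$.
Take $V=\F_{q^2}\times\F_q\times W$, write $\bar y=y^q$, and put
\[
Y=\{(y,\ y\bar y/\tau,\ \phi(\tau)) :
y\in\F_{q^2}\setminus\{0\},\ \tau\in U\setminus\{0\}\}.
\]
The first two coordinates determine $\tau$, so $|Y|$ is as stated.

For $c\in\F_q\setminus\{0\}$ we have
$\sum_{y}\psi(cy\bar y)=1-(q+1)=-q$, because $y\bar y$ takes each nonzero
value $q+1$ times. Substituting $y+\bar b/c$ for $y$ gives
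\begin{equation}
\sum_{y\in\F_{q^2}}\psi(cy\bar y+by+\bar b\bar y)=-q\,\psi(b\bar b/c).
\label{eq:gauss}
\end{equation}
A character of $V$ has the form
\[
\chi(y,z,\omega)=\psi(by+\bar b\bar y+az)\,\eta(\omega)
\]
with $b\in\F_{q^2}$, $a\in\F_q$ and $\eta$ a character of $W$.
For a character $\theta$ of $U$ let
$S(\theta)=\sum_{\tau\ne0}\theta(\tau)$, which is $-1$ or $r-1$.
Put $\theta_0=\eta\circ\phi$ and, when $a\ne0$,
$\theta_1(\tau)=\theta_0(\tau)\psi(\tau b\bar b/a)$.
Summing over $y\ne0$ first, with $c=a/\tau$ in Eq.~(\ref{eq:gauss}), we get
\[
\widehat Y(\chi)=
\begin{cases}
-S(\theta_0)-qS(\theta_1)& \mbox{if } a\ne0,\\
-S(\theta_0)& \mbox{if } a=0,\ b\ne0,\\
(q^2-1)S(\theta_0)& \mbox{if } a=b=0.
\end{cases}
\]
If $\chi\ne1$ in the last case, then $\theta_0$ is nontrivial and
$S(\theta_0)=-1$. Both bounds follow.
\end{IEEEproof}

\subsection{Enlarging a set}

The sets of Lemma~\ref{lem:den} will be taken over different fields, and
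they will overlap the rest of the construction. The next lemma makes the
effect of the overlap small at all characters simultaneously.

\begin{definition}
For $A\subset V$ let
\[
B(A)=\max\left\{1,\ \Bigl(\frac{|A|}{\sqrt v}\Bigr)^{1/2},\
\frac{\rho(A)}{\sqrt v}\right\}.
\]
\end{definition}

\begin{lemma}\label{lem:union}
For every positive even integer $p$ there is a constant $C_p$ with the
following property. Let $A,Y\subset V$ have $|A|=\alpha v$ and
$|Y|=\beta v$, and put $\Delta=C_pv^{1/p}B(A)B(Y)$.
Then some image $Y'$ of $Y$ under an invertible linear map satisfies
\begin{equation}
|A\cap Y'|\le\alpha\beta v+\Delta \label{eq:size}
\end{equation}
and, for all $\chi\ne1$,
\begin{equation}
\bigl|\widehat{A\cup Y'}(\chi)-(1-\beta)\widehat A(\chi)
-(1-\alpha)\widehat{Y'}(\chi)\bigr|\le\Delta. \label{eq:union}
\end{equation}
\end{lemma}
The proof is deferred to the Appendix.

\begin{lemma}\label{lem:fill}
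Let $A\subset V\setminus\{0\}$ satisfy $\lambda(A)\le\Lambda$ with
$\Lambda\ge0$, and let $0\le r\le v-1-|A|$. There is a set
$A'\subset V\setminus\{0\}$ with $|A'|=|A|+r$ and
$\lambda(A')\le\Lambda+\sqrt{2r\ln v}$.
\end{lemma}

\begin{IEEEproof}
Assume $r\ge1$. Add to $A$ a uniformly random $r$-subset of
$Z=V\setminus(A\cup\{0\})$, and put $\theta=r/|Z|$.
For $\chi\ne1$ we have $\widehat Z(\chi)=-\widehat A(\chi)-1$, so
\[
\E\,\widehat{A'}(\chi)=(1-\theta)\widehat A(\chi)-\theta\le\Lambda.
\]
By Hoeffding's inequality for sampling without replacement
\cite{hoeffding}, $\widehat{A'}(\chi)$ exceeds its mean by $z$ or more with
probability at most $\exp(-z^2/2r)$. This equals $1/v$ for
$z=\sqrt{2r\ln v}$, and there are only $v-1$ nontrivial characters.
\end{IEEEproof}

\subsection{The construction}

\begin{theorem}\label{th:set}
Let $t$ be a sufficiently large power of two, let $|V|=t^{16}$, and let
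$n$ be an integer with $2t^{13}\le n\le2(2t)^{13}$. There is a set
$A\subset V\setminus\{0\}$ with $|A|=n$ and $\lambda(A)=O(t^5)$.
\end{theorem}

The set is built in four steps, which are summarized in
Table~\ref{tab1}. Each step contributes $O(t^5)$ to $\lambda$.

\begin{table}
\caption{The pieces used in Theorem~\ref{th:set}}\label{tab1}
\centering
\begin{tabular}{|c|l|c|c|}\hline
step&pieces&number&approx.\ size\\\hline\hline
1&quadrics over $\F_{t^4}$&$O(t)$&$t^{12}$\\
2&quadrics over $\F_{t^3}$&$O(t^2)$&$t^{9}$\\
3&$Y_q$, $2t^4\le q\le t^5$&$\le2$ for each $q$&$t^{16}/q$\\
4&random vectors&$O(t^9)$&$1$\\\hline
\end{tabular}
\end{table}

\begin{IEEEproof}
Put $s=t^4$ and $V=\F_s^4$. The sets of Lemma~\ref{lem:quad} over $\F_s$
and over $\F_{t^3}$ have sizes
\[
e=s(s-1)^2<t^{12}\quad\mbox{and}\quad e'=t^3(t^3-1)^2<t^9.
\]
For $q=2t^4,4t^4,\ldots,t^5$, the number $v/q^3$ is a power of two between
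$t$ and $q$. Lemma~\ref{lem:den} with $w=r=v/q^3$ gives a set
$Y_q\subset V\setminus\{0\}$ of size
\[
n_q=\frac vq\Bigl(1-\frac1{q^2}\Bigr)\Bigl(1-\frac{q^3}{v}\Bigr)
=\frac vq\bigl(1-O(1/t)\bigr).
\]
Divide $n$ by $e$, the remainder by $n_{2t^4}$, the next remainder by
$n_{4t^4}$, and so on down to $n_{t^5}$, and finally by $e'$. This gives
\begin{equation}
n=Je+\sum_qk_qn_q+Ie'+r_0. \label{eq:digits}
\end{equation}
Consecutive terms of the sequence $e,n_{2t^4},\ldots,n_{t^5}$ have ratio
less than $3$, and $n_{t^5}<t^{11}$. Therefore
\begin{gather*}
2t\le J=O(t),\qquad k_q\le2,\qquad \sum_qk_qn_q<e,\\
I\le2t^2,\qquad 0\le r_0<t^9.
\end{gather*}

\emph{Step 1.}
Since $J\le s/2$, we can let $A_0$ be the union of $J$ of the sets
$E_c\subset\F_s^4$. By Lemma~\ref{lem:quad}, $A_0$ misses every $K_u$, and
\begin{equation}
\lambda(A_0)\le2sJ,\qquad\rho(A_0)\le Js^2. \label{eq:a0}
\end{equation}
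If $\chi\ne1$ is trivial on some $K_u$, then
\begin{equation}
\widehat{A_0}(\chi)=-Js(s-1)\le-t^9. \label{eq:slack}
\end{equation}

\emph{Step 2.}
Let $\pi:V\to\F_s^3$ delete the coordinate $x_2$. Its restriction to each
$K_u$ is a linear bijection. The spaces $\F_s^3$ and $\F_{t^3}^4$ both have
$t^{12}$ elements, and we identify them as spaces over $\F_2$.
Since $I\le t^3/2$, Lemma~\ref{lem:quad} over $\F_{t^3}$ provides pairwise
disjoint sets $O_1,\ldots,O_I$ of size $e'$ in this space.
Choose distinct $u_1,\ldots,u_I\in\F_s$ and put
\[
X_i=K_{u_i}\cap\pi^{-1}(O_i),\qquad
A_1=A_0\cup X_1\cup\cdots\cup X_I.
\]
The sets $X_i$ are pairwise disjoint because their images under $\pi$ are.
They avoid $0$, and they avoid $A_0$ because they lie in the planes
$K_{u_i}$. Hence $|A_1|=Je+Ie'$.

Let $\chi\ne1$. If $\chi$ is nontrivial on $K_{u_i}$, then
$\widehat{X_i}(\chi)$ is the sum of a nontrivial character over $O_i$, so
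\[
-t^6\le\widehat{X_i}(\chi)\le2t^3.
\]
Otherwise $\widehat{X_i}(\chi)=e'$. The second case occurs for at most one
$i$, since two distinct planes $K_u$ span $V$. When it occurs,
Eq.~(\ref{eq:slack}) gives $\widehat{A_0}(\chi)+e'\le0$.
Together with Eq.~(\ref{eq:a0}), this shows
\begin{align*}
\lambda(A_1)&\le2sJ+2t^3I=O(t^5),\\
\rho(A_1)&\le Js^2+e'+t^6I=O(t^9).
\end{align*}

\emph{Step 3.}
Starting from $A_1$, we adjoin $k_q$ linear images of $Y_q$ for each $q$,
one at a time, using Lemma~\ref{lem:union} with $p=64$.
There are at most $2\log_2t$ rounds.
We have $|Y_q|\le t^{12}$, $\rho(Y_q)\le t^{10}$ and $\sqrt v=t^8$, so
$B(Y_q)\le t^2$. The current set $A$ always has $|A|\le n$ by
Eq.~(\ref{eq:digits}). As long as $\rho(A)\le t^{21/2}$, we therefore have
$B(A)=O(t^{5/2})$ and
\[
\Delta=O(t^{1/4}\cdot t^{5/2}\cdot t^2)=O(t^{19/4}).
\]
By Eq.~(\ref{eq:union}), one round increases $\rho$ by at most
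$q^2+\Delta$. Since $\sum_qk_qq^2=O(t^{10})$, induction on the rounds shows
that $\rho(A)=O(t^{10})\le t^{21/2}$ throughout.

Also by Eq.~(\ref{eq:union}), if $\lambda(A)\le\Lambda$ with $\Lambda\ge0$
before a round, then $\lambda\le\Lambda+q+1+\Delta$ after it.
The resulting set $A_2\subset V\setminus\{0\}$ thus satisfies
\[
\lambda(A_2)\le O(t^5)+\sum_qk_q(q+1)+O(t^{19/4}\log t)=O(t^5).
\]
By Eq.~(\ref{eq:size}), the total number of vectors lost in overlaps is at
most
\[
\frac nv\sum_qk_qn_q+O(t^{19/4}\log t)=O(t^9).
\]
Hence $0\le n-|A_2|=O(t^9)$.

\emph{Step 4.}
Since $n<v$, Lemma~\ref{lem:fill} applies to $A_2$ with $r=n-|A_2|$.
It gives a set of size exactly $n$ with
$\lambda\le O(t^5)+O(\sqrt{t^9\log t})=O(t^5)$.
\end{IEEEproof}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that
\[
N(d,3)\le2d+Cd^{5/13}\quad\mbox{for all } d\ge1.
\]
\end{theorem}

\begin{IEEEproof}
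The intervals in Theorem~\ref{th:set} cover all large $n$. So there is a
constant $C'$ such that, for every large $n$, some set $A$ of $n$ nonzero
vectors has $\lambda(A)\le C'n^{5/13}$. For large $d$ take
$n=2d+\lceil C'(3d)^{5/13}\rceil$. Then $n\le3d$ and
$|A|-\lambda(A)\ge2d$, and Proposition~\ref{pro:dict} applies.
The simplex codes show that $N(d,3)$ is always finite, so the remaining
values of $d$ are covered by enlarging the constant.
\end{IEEEproof}

\begin{corollary}
For every $k\ge1$, the design method of \cite{ks97} yields an $EPC(2)$ of
order $k$ function in $2N(k+1,3)\le4k+O(k^{5/13})$ variables.
\end{corollary}

This corollary concerns that design method only. We make no claim about
the least number of variables among all Boolean functions.

\section{Lower bounds}\label{sec:low}

In this section, we give two lower bounds. The first is a known eigenvalue
bound, and applies to codes whose dimension is not the smallest possible.
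The second applies to $N(d,3)$ itself.

\subsection{Bound based on the second eigenvalue}

The Cayley graph of $A\subset V\setminus\{0\}$ is $|A|$-regular, and its
second largest eigenvalue is $\lambda(A)$. Theorem~1.6 of R\"aty, Sudakov
and Tomon \cite{rst}, which builds on work of Balla \cite{balla} and
Ihringer \cite{ihringer}, therefore contains the following.

\begin{proposition}\label{pro:rst}
There is a constant $c>0$ such that, for large $v$, every set
$A\subset V\setminus\{0\}$ of size $n\ge1$ satisfies
\[
\lambda(A)\ge
\begin{cases}
c\,n^{1/2}&\mbox{if } n\le v^{2/3},\\
c\,v/n&\mbox{if } v^{2/3}\le n\le v^{3/4},\\
c\,n^{1/3}&\mbox{if } v^{3/4}\le n\le 2v/5.
\end{cases}
\]
\end{proposition}

In all three cases $\lambda(A)\ge cn^{1/3}$. So the exponent $5/13$ cannot
be lowered below $1/3$ by codes with $n\le\frac25\cdot2^m$, a class which
includes ours.

\begin{remark}
Proposition~\ref{pro:rst} explains the need for Step~2. Let $v=t^{16}$.
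A set whose size is much larger than $t^{10}$ and much smaller than
$t^{11}$ has $\lambda$ much larger than $t^5$. Such a set cannot be used as
a piece if the values of $\lambda$ of the pieces are simply added.
Step~2 reaches these sizes through the cancellation supplied by
Eq.~(\ref{eq:slack}).
\end{remark}

\begin{remark}
It is left open in \cite{rst} whether the bound $cn^{1/3}$ is sharp for
$n$-regular graphs on $v$ vertices when $v^{3/4}\ll n\ll v^{1-\varepsilon}$.
Lemma~\ref{lem:den} with $r=q$ gives Cayley graphs with $v=q^3w$,
$n=(q^2-1)(q-1)$ and second eigenvalue at most $q+1$, for all powers of two
$w\le q$. The bound is thus sharp up to a constant factor for these
parameters, and $\log n/\log v$ can approach any number in $[3/4,1]$.
\end{remark}

\subsection{Bound based on the fourth moment}

Jin, Milojevi\'c, Tomon and Zhang \cite{jmtz} proved that a graph on $v$
vertices which is far from every disjoint union of cliques has an
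eigenvalue at most $-v^{1/4-o(1)}$, and Yip \cite{yip} removed the $o(1)$.
The next statement is in essence a special case, for which a direct proof
is available.

\begin{proposition}\label{pro:low}
For every $\varepsilon\in(0,1/8)$ there is $c_\varepsilon>0$ such that
$N(d,3)\ge2d+c_\varepsilon d^{1/4}$ for all sufficiently large $d$ that
satisfy
\[
(1/2+\varepsilon)2^k\le2d\le(3/4-\varepsilon)2^k
\]
for some integer $k$.
\end{proposition}

\begin{IEEEproof}
Let $A\subset V\setminus\{0\}$ attain $n=N(d,3)$ in
Proposition~\ref{pro:dict}, and put $\Lambda=n-2d+1$. The average of
$\widehat A(\chi)$ over $\chi\ne1$ is $-n/(v-1)\ge-1$. Hence $\Lambda\ge0$
and $\lambda(A)\le\Lambda$. We may assume $\Lambda\le d^{1/4}$.

Since $v>n>2^{k-1}$, we have $v\ge2^k$. If $v\ge2^{k+1}$, then
$n\le3v/8$, and Proposition~\ref{pro:rst} contradicts
$\Lambda\le d^{1/4}$. So $v=2^k$. Put $\alpha=n/v$, $\beta=1-\alpha$ and
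$\sigma=\alpha\beta$. For large $d$ we have
$1/4+\varepsilon/2\le\beta\le1/2-\varepsilon/2$.

Expand $h=\alpha-1_A+\Lambda1_{\{0\}}$ as $\sum_\chi h_\chi\chi$. Then
$h_1=\Lambda/v$, and $h_\chi=(\Lambda-\widehat A(\chi))/v$ for $\chi\ne1$.
For such $\chi$, the number $-\widehat A(\chi)$ is the sum of $\chi$ over
$V\setminus A$. Therefore $0\le h_\chi\le\beta+o(1)$ for all $\chi$.
Averaging over $V$ gives
\[
\E h^2=\sigma+o(1),\qquad
\E h^4\le\sigma(1-3\sigma)+(\Lambda+1)^4/v.
\]
On the other hand, $\E h^4$ is the sum of
$h_{\chi_1}h_{\chi_2}h_{\chi_3}h_{\chi_4}$ over
$\chi_1\chi_2\chi_3\chi_4=1$. Keeping only the terms in which the
characters are equal in pairs, we get
\[
\E h^4\ge3\Bigl(\sum_\chi h_\chi^2\Bigr)^2-2\sum_\chi h_\chi^4
\ge3\sigma^2-2\beta^2\sigma-o(1).
\]
Comparing the two estimates,
\[
(\Lambda+1)^4/v\ge\sigma(4\beta-1)(1-2\beta)-o(1).
\]
The right hand side is bounded below by a positive constant depending only
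on $\varepsilon$, and $v>2d$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

We have shown that binary linear codes of dual distance at least three
reach minimum distance $d$ at length $2d+O(d^{5/13})$, for every $d$.
This improves the second-order term of the Gilbert-Varshamov type bound,
and that of the partial spread construction, by a power of $d$.
Together with Proposition~\ref{pro:low}, it gives
\[
\frac14\le\limsup_{d\to\infty}\frac{\log(N(d,3)-2d+2)}{\log d}
\le\frac5{13}.
\]
The value of this limit superior is open. In particular, we do not know
whether the exponent $1/3$ can be reached for all $d$. It would also be
useful to replace the random choices in Steps~3 and~4 by explicit ones.

\appendices
\section{Proof of Lemma \ref{lem:union}}

Take $V=\F_2^m$. For $f:V\to\mathbb R$ define
\begin{gather*}
\tilde f(\xi)=v^{-1/2}\sum_xf(x)(-1)^{\xi\cdot x},\\
b(f)=\max\{\|f\|_\infty,\ \|\tilde f\|_\infty,\ v^{-1/4}\|f\|_2\},
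\end{gather*}
where $\|f\|_2^2=\sum_xf(x)^2$. The number $b(f)$ is unchanged when $f$ is
translated, multiplied by a character, or replaced by $\tilde f$.

Let $D$ be a binary linear code of length $p$. Let $D^{(m)}$ be the set of
$m\times p$ matrices with all rows in $D$. We regard such a matrix as the
tuple $(x_1,\ldots,x_p)\in V^p$ of its columns, and put
\[
T_D(f_1,\ldots,f_p)=v^{-(\dim D)/2}\sum_{x\in D^{(m)}}\prod_{i=1}^pf_i(x_i).
\]

We use two theorems of Edmonds \cite{edmonds1,edmonds2} about a matroid
with ground set $S$ and rank function $r$.
\begin{itemize}
\item There are two disjoint bases if and only if
$|S\setminus S'|\ge2(r(S)-r(S'))$ for all $S'\subset S$.
\item $S$ is a union of two independent sets if and only if
$|U|\le2r(U)$ for all $U\subset S$.
\end{itemize}
For a code, $r(U)$ is the dimension of its projection to the coordinates
in $U$, and the bases are the information sets.

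\begin{lemma}\label{lem:T}
For every $D$ and all $f_1,\ldots,f_p$,
\[
|T_D(f_1,\ldots,f_p)|\le\prod_{i=1}^pb(f_i).
\]
\end{lemma}

\begin{IEEEproof}
Suppose first that $D$ has disjoint information sets $I$ and $I'$, and let
$k=\dim D$. The projections to $I$ and to $I'$ are bijections from
$D^{(m)}$ to $V^k$. By the Cauchy-Schwarz inequality,
\begin{align}
T_D(|f_1|,\ldots,|f_p|)
&\le v^{-k/2}\prod_{i\in I\cup I'}\|f_i\|_2
\prod_{i\notin I\cup I'}\|f_i\|_\infty\nonumber\\
&\le\prod_ib(f_i). \label{eq:cs}
\end{align}
Next, Poisson summation gives
\[
T_D(f_1,\ldots,f_p)=T_{D^\perp}(\tilde f_1,\ldots,\tilde f_p).
\]
So the lemma also holds when $D^\perp$ has two disjoint information sets.

For general $D$ with rank function $r$, choose $S\subset\{1,\ldots,p\}$ to
maximize $|S|-2r(S)$. Let $D_1$ be the projection of $D$ to $S$. Let $D_2$
be the code on the complement $S^c$ formed by the words of $D$ that vanish
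on $S$. Then $\dim D=\dim D_1+\dim D_2$.

By maximality, $|S\setminus S'|\ge2(r(S)-r(S'))$ for all $S'\subset S$.
Hence $D_1$ has two disjoint information sets. The rank function of $D_2$
is $r_2(U)=r(U\cup S)-r(S)$, and maximality gives $|U|\le2r_2(U)$ for all
$U\subset S^c$. Hence $S^c$ is the union of two information sets of $D_2$.
Their complements in $S^c$ are disjoint information sets of $D_2^\perp$.

Fix $(x_i)_{i\in S}\in D_1^{(m)}$. The remaining columns of $x\in D^{(m)}$
run over a coset of $D_2^{(m)}$. The sum over these columns, multiplied by
$v^{-(\dim D_2)/2}$, is $T_{D_2}$ evaluated at translates of the functions
$f_i$, $i\in S^c$. By the second case, its absolute value is at most
$\prod_{i\in S^c}b(f_i)$. Applying Eq.~(\ref{eq:cs}) to the sum over
$D_1^{(m)}$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:mom}
Let $M$ be a uniformly random $m\times m$ matrix over $\F_2$, and let $p$
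be a positive even integer. There is a constant $c_p$, depending only on
$p$, such that for all $f,g:V\to\mathbb R$,
\[
\E\Bigl(\sum_{x\in V}f(x)g(Mx)\Bigr)^p\le c_p\,b(f)^pb(g)^p.
\]
\end{lemma}

\begin{IEEEproof}
Write $T_D(f)$ for $T_D(f,\ldots,f)$. For $x\in V^p$ let
$R(x)\subset\F_2^p$ be the row space of the matrix $x$. If $R(x)=D$, then
$Mx$ is uniformly distributed on $D^{(m)}$, so
\[
\E\prod_ig(Mx_i)=v^{-(\dim D)/2}T_D(g).
\]
Put $F(D)=\sum_{x:R(x)=D}\prod_if(x_i)$. The moment to be estimated equals
\begin{equation}
\sum_DF(D)\,v^{-(\dim D)/2}\,T_D(g), \label{eq:mom}
\end{equation}
where $D$ runs over the subspaces of $\F_2^p$. We have
$\sum_{D'\subset D}F(D')=v^{(\dim D)/2}T_D(f)$. M\"obius inversion on the
lattice of subspaces of $\F_2^p$ gives
\[
F(D)=\sum_{D'\subset D}\mu(D',D)\,v^{(\dim D')/2}\,T_{D'}(f),
\]
with coefficients $\mu(D',D)$ that do not depend on $m$. Substitute this in
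Eq.~(\ref{eq:mom}). Since $\dim D'\le\dim D$, Lemma~\ref{lem:T} bounds each
term by $|\mu(D',D)|\,b(f)^pb(g)^p$. The number of terms depends only
on $p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:union}]
Put $f=1_A-\alpha$ and $g=1_Y-\beta$. Then $\|f\|_\infty\le1$,
$\|f\|_2^2\le|A|$ and $\|\tilde f\|_\infty=\rho(A)/\sqrt v$.
Hence $b(f)\le B(A)$, and likewise $b(g)\le B(Y)$. For each character
$\chi$, including the trivial one, let
\[
Z_\chi=\sum_x\chi(x)f(x)g(Mx).
\]
Take $C_p=(4c_p)^{1/p}$. Lemma~\ref{lem:mom}, applied to $\chi f$ and $g$,
and Markov's inequality give $\Pr[|Z_\chi|>\Delta]\le1/(4v)$.
There are $v$ characters, and $M$ is invertible with probability
$\prod_{i=1}^m(1-2^{-i})>1/4$. So there is an invertible $M$ with
$|Z_\chi|\le\Delta$ for all $\chi$.

Let $Y'=M^{-1}Y$ and $g'(x)=g(Mx)=1_{Y'}(x)-\beta$. Since $f$ and $g'$ have
sum zero, $|A\cap Y'|=\alpha\beta v+Z_1$, which gives Eq.~(\ref{eq:size}).
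Finally,
\[
1_{A\cup Y'}=\alpha+\beta-\alpha\beta+(1-\beta)f+(1-\alpha)g'-fg'.
\]
Multiplying by $\chi\ne1$ and summing over $V$ gives Eq.~(\ref{eq:union}).
\end{IEEEproof}

\end{document}
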